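\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\LX}{\mathcal L_{\mathrm{XL}}}
\newcommand{\LN}{\mathcal L_{\mathrm{NS}}}
\newcommand{\LM}{\mathcal L_{\uparrow}}
\newcommand{\LA}{\mathcal L_{\mathrm{all}}}

\title{Optimal Insurance Menus under the Expected-Value Premium Principle
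without the Excess-of-Loss Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Stackelberg game of Han and Li (2026), in which a mean--variance
customer privately knows his loss distribution and the insurer quotes a risk
loading for each reported type. Their main theorem requires excess-of-loss
coverage, bounded coefficients and a short type interval. We remove these three
restrictions and allow the insurer to exclude types. For smooth, stochastically
ordered densities with a common support (and nondecreasing risk aversion if that
support is bounded), the truthful loading schedules form a compact subset of a
one-parameter family, and an optimal menu exists. Once the customer can reshape his
indemnity, the first-order equation no longer guarantees truth-telling. Under an
integrability assumption we identify the missing second-order condition. For Esscher
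families with constant risk aversion and nondecreasing indemnities, it says that the
deductible of the highest type is at least his mean loss. Three times the mean is
sufficient when the densities are log-concave. For exponential losses the mean is
the exact threshold, on every type interval. Every truthful menu then excludes all
types whose mean loss is at most $1/\sqrt3$ times the highest one.
\end{abstract}

\section{Introduction}

A policyholder usually knows more about his risk than the insurer does. He also
has a say in the form of his cover, through deductibles, coinsurance and limits.
These two advantages interact. A customer who is priced as somebody else can buy
precisely those layers of the loss that the mistaken price makes cheap.

Screening in insurance goes back to \citet{RS76} and \citet{S77}, and
\citet{CS12} treat a monopolist facing general type distributions. Random loss
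sizes are studied under dual utility by \citet{GMSZ23} and \citet{GLS25}, and
\citet{AG26} characterize the implementable retention functions in that setting.
In these models the customer picks one of the posted contracts and cannot alter it.

A different framework was proposed by \citet{HLL26}, building on the
mean--variance (MV) Stackelberg game of \citet{ChS19}. The insurer quotes a premium
rule for each reported type, and the customer chooses both a report and a coverage.
\citet{HLL26} use the variance premium principle, and \citet{HL26} the
expected-value principle. The main result of the latter paper, its Theorem 4.3,
describes the optimal loading under risk-type uncertainty by an ordinary
differential equation (ODE). To our knowledge it is the best available result for
this model.

That theorem has several limitations. Coverage is assumed to be of excess-of-loss
form, although a customer who misreports prefers other forms. The coefficient of
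the ODE and its derivative must be bounded, which rules out exponential losses,
and the type interval must be short enough for a contraction argument. Moreover,
truth-telling is verified only against the other posted contracts, whereas the
constraint in the insurer's problem lets the customer re-optimize his coverage
after misreporting. For a fixed false report, this re-optimization is an insurance
problem with heterogeneous beliefs, of the kind solved by \citet{GHW25}. What has
been missing is to determine which loading schedules withstand it.

This paper treats the full constraint, and lets the insurer refuse some types.
We assume smooth, stochastically ordered densities with a common support, and
nondecreasing risk aversion if the support is bounded. Theorem \ref{thm:main}
holds on every compact type interval and for every class of indemnities containing
the excess-of-loss contracts. It shows that a truthful schedule is determined by
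the deductible $k$ of the highest type, and that an optimal menu exists. If risk
aversion and mean excess loss increase with the type, every $k$ is truthful within
the excess-of-loss class.

For larger classes this is false. Under an integrability assumption, Theorem
\ref{thm:second} gives a second-order condition, involving the Fisher information of
the losses above the deductible. It is necessary as soon as all nondecreasing
indemnities are available, and its strict form is sufficient against arbitrary
indemnities on short type intervals.

We then obtain global results for Esscher families with constant risk aversion
and nondecreasing or no-sabotage indemnities (Theorem \ref{thm:esscher}). Let
$\mu_H$ be the mean loss of the highest type. Truth-telling requires $k\ge\mu_H$,
and for log-concave densities $k\ge3\mu_H$ suffices. For exponential losses a
schedule is truthful \emph{if and only if} $k\ge\mu_H$. This solves the leading
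example of \citet{HL26} for these coverage classes. Finally, \citet{HL26} ask what
happens when risk type and risk attitude are both private. For unbounded losses
with strictly ordered mean excess, we show that the only truthful menu then
involves no trade (Corollary \ref{cor:two}).

Section \ref{sec:2} recalls the game. Section \ref{sec:3} treats general loss
distributions and Section \ref{sec:4} treats Esscher families. Section \ref{sec:5}
gives examples, and Section \ref{sec:6} concludes.

\section{Stackelberg equilibrium}\label{sec:2}

Claims arrive on $[0,T]$ according to a Poisson process of intensity $\lambda$, and
their sizes are independent copies of a positive random variable $Y$. The insurer
first announces a premium rule. The customer then chooses an indemnity $l(y)$ per
claim and pays premium at rate $\lambda P(l)$. The two parties have MV preferences
over terminal surplus, with risk aversions $\gamma>0$ for the customer and
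$\gamma_I\ge0$ for the insurer. By the formulas for the mean and variance of a
compound Poisson sum, their gains over no insurance are, respectively,
\begin{equation}\label{eq:gains}
\lambda T\Big(\E\big[l+\gamma(Yl-\tfrac12l^2)\big]-P(l)\Big)
\quad\text{and}\quad
\lambda T\Big(P(l)-\E\big[l+\tfrac{\gamma_I}2l^2\big]\Big),
\end{equation}
where $l=l(Y)$. For deterministic time-dependent coverage, the criterion is the time
integral of the same rate. The customer's equilibrium strategy therefore maximizes
that rate at each date; see the proof of Proposition 4.1 in \citet{HL26}. We work
with \eqref{eq:gains} and drop the factor $\lambda T$.

Four classes of indemnities will appear:
\[
\LX\subset\LN\subset\LM\subset\LA .
\]
Here $\LA$ consists of the measurable $l$ with $0\le l(y)\le y$, and $\LM$ of its
nondecreasing members. In $\LN$ the retention $y-l(y)$ is nondecreasing as well,
which is the no-sabotage condition \citep{CD03}. The class $\LX$ consists of the
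excess-of-loss contracts $(y-d)_+$, $d\in[0,\infty]$. A \emph{coverage class} is any
set $\cL$ with $\LX\subset\cL\subset\LA$.

\section{Risk-type uncertainty}\label{sec:3}

\subsection{Modelling}

The customer's type $\theta$ has distribution $G$ on $\Theta=[\theta_L,\theta_H]$,
where $\theta_L<\theta_H$. Type $\theta$ has risk aversion $\gamma(\theta)$. His
claims have density $f(y;\theta)$, survival function $S(y;\theta)$ and mean
$\mu(\theta)$, and $\E_\theta$ is the corresponding expectation. The following
assumption is in force throughout.

\begin{assumption}\label{ass:1}
(i) The densities are positive on a common interval with upper end
$\bar y\in(0,\infty]$ and vanish elsewhere. They are $C^1$ in $\theta$, and
$\int(1+y^2)\sup_\theta(f+|\partial_\theta f|)\dd y<\infty$.
(ii) $\partial_\theta S\ge0$ and $\mu'>0$.
(iii) $\gamma$ is positive and $C^1$. If $\bar y<\infty$, it is also nondecreasing.
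\end{assumption}

A \emph{schedule} is any function $\xi:\Theta\to[0,\infty]$; no regularity is
imposed. A customer who reports $s$ can buy $l$ at the price
$P_s(l)=(1+\xi(s))\E_s[l]$. The value $\xi(s)=\infty$ means that no cover is offered.
Write $B_\theta(l)=\E_\theta[l+\gamma(\theta)(Yl-l^2/2)]$.

\begin{problem}[Customer's problem]
Given a coverage class $\cL$, a type $\theta$ and a report $s$, find
$W(\theta,s)=\sup_{l\in\cL}\{B_\theta(l)-P_s(l)\}$, where $W(\theta,s)=0$ if
$\xi(s)=\infty$.
\end{problem}

Let $d(\theta)=\min\{\xi(\theta)/\gamma(\theta),\bar y\}$. Pointwise maximization
shows that a truthful customer buys $l_\theta(y)=(y-d(\theta))_+$ and obtains
\begin{equation}\label{eq:U}
U(\theta):=W(\theta,\theta)=\tfrac12\gamma(\theta)\,\E_\theta\big[(Y-d(\theta))_+^2\big].
\end{equation}
We call $\theta$ \emph{served} if $d(\theta)<\bar y$, and \emph{excluded} otherwise.
We always set $\xi=\infty$ at excluded types; this changes no truthful payoff and
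only removes deviations. The insurer gains $\pi(\theta,d(\theta))$ from type
$\theta$, where
\[
\Psi(\theta,d)=\E_\theta[(Y-d)_+],\qquad
\pi(\theta,d)=\gamma(\theta)\,d\,\Psi(\theta,d)-\tfrac12\gamma_I\E_\theta[(Y-d)_+^2].
\]
With $\pi(\theta,\bar y)=0$, the function $\pi$ is continuous on the compact set
$\Theta\times[0,\bar y]$, by dominated convergence.

\begin{problem}[Insurer's problem]\label{prob:I}
Maximize $\int_\Theta\pi(\theta,d(\theta))\dd G(\theta)$ over the \emph{truthful}
schedules, namely those with
\begin{equation}\label{eq:TT}
W(\theta,s)\le U(\theta)\qquad\text{for all }\theta,s\in\Theta .
\end{equation}
\end{problem}

Apart from the option to exclude, this is Problem 4.2 of \citet{HL26}.

\subsection{Solution of the optimal menu}

For $0\le d<\bar y$ define
\[
\phi(\theta,d)=\partial_\theta\log\Psi(\theta,d),\qquad
\eta(\theta,d)=\partial_\theta\log S(d;\theta),\qquad
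a(\theta,d)=\frac{\gamma'(\theta)d}{1+\gamma(\theta)d}.
\]
These functions are continuous. Moreover $\phi\ge0$, $\phi(\theta,0)=\mu'/\mu>0$, and
\begin{equation}\label{eq:phid}
\partial_d\phi=(\phi-\eta)S/\Psi .
\end{equation}
Since $\phi-\eta=\partial_\theta\log(\Psi/S)$, the function $\phi$ is nondecreasing
in $d$ exactly when the mean excess $\Psi/S$ is nondecreasing in $\theta$. The ODE of
\citet{HL26} is
\begin{equation}\label{eq:ODE}
\xi'=-(1+\xi)\,\phi(\theta,\xi/\gamma),\qquad\text{equivalently}\qquad
d'=-(1+\xi)(\phi+a)/\gamma .
\end{equation}
We solve it downward from the highest type.

\begin{lemma}\label{lem:ode}
For $k\in[0,\bar y)$, equation \eqref{eq:ODE} with $d(\theta_H)=k$ has a unique
maximal solution in the region $d<\bar y$. Its loading $\xi_k$ is nonincreasing, and
positive for $\theta<\theta_H$. Either it is defined on $\Theta$, or it is defined on
some $(\theta_0,\theta_H]$ and its deductible $d_k$ tends to $\bar y$ at $\theta_0$.
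Extend it by excluding the remaining types, and let $\xi_{\bar y}\equiv\infty$. Then
$(\theta,k)\mapsto d_k(\theta)$ is continuous from $\Theta\times[0,\bar y]$ to
$[0,\bar y]$.
\end{lemma}

\begin{proof}
The definition of $\phi$ and formula \eqref{eq:phid} also make sense for $d<0$, so
the equation is locally Lipschitz on $\{d<\bar y\}$. This gives a unique maximal
solution. Monotonicity and positivity follow from $\phi\ge0$ and $\phi(\theta,0)>0$.
Being monotone, the solution can stop only when $d\to\bar y$. Monotonicity also gives
\begin{equation}\label{eq:prop}
d(\theta)\ge c_0\,d(\theta')\qquad\text{for }\theta\le\theta',
\end{equation}
with $c_0=1$ if $\bar y<\infty$, and $c_0=\min\gamma/\max\gamma$ otherwise.

Continuity at served points is the usual continuous dependence on the data. Let
$\theta$ be excluded under $k$, and let $M<\bar y$. If $k<\bar y$, choose a served
$\theta'>\theta$ with $d_k(\theta')>M$. If $k=\bar y$, take $\theta'=\theta_H$. In both
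cases $d_{k'}(\theta')>M$ for $k'$ near $k$. By \eqref{eq:prop} the deductible exceeds
$c_0M$ near $(\theta,k)$, which proves continuity there.
\end{proof}

It follows that
\[
H(k):=\int_\Theta\pi(\theta,d_k(\theta))\dd G(\theta)
\]
is continuous on $[0,\bar y]$. It also follows that, whatever the priors $G$,
\begin{equation}\label{eq:short}
H\to\pi(\theta_H,\cdot)\quad\text{uniformly as }\theta_L\uparrow\theta_H .
\end{equation}
Let $\cK(\cL)$ be the set of $k\in[0,\bar y]$ for which $\xi_k$ satisfies \eqref{eq:TT}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:1}, the following hold for every coverage class $\cL$.

(1) The truthful schedules are exactly the $\xi_k$ with $k\in\cK(\cL)$. The set
$\cK(\cL)$ is compact and contains $\bar y$.

(2) Problem \ref{prob:I} has a solution. The optimal schedules are the $\xi_{k^*}$
with $k^*\in\operatorname{argmax}_{\cK(\cL)}H$. A served type receives the coverage and
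premium rate
\[
\hat l(\theta)=(y-d_{k^*}(\theta))_+,\qquad
\hat p(\theta)=\lambda(1+\xi_{k^*}(\theta))\Psi(\theta,d_{k^*}(\theta)),
\]
and the insurer's MV gain is $\lambda TH(k^*)$.

(3) If $\gamma$ is nondecreasing, then under every $\xi_k$ each type weakly prefers
his own contract to the contract of any other type.

(4) If in addition $\phi$ is nondecreasing in $d$, then $\cK(\LX)=[0,\bar y]$.
\end{theorem}

\begin{proof}
(1) Let $\xi$ be truthful. Then $U(\theta)=\sup_{s,l}\{B_\theta(l)-P_s(l)\}$. The
derivative $\partial_\theta B_\theta(l)$ is bounded uniformly in $l\in\LA$, so $U$ is
Lipschitz. The right side of \eqref{eq:U} is continuous in $(\theta,d)$ and strictly
decreasing in $d\in[0,\bar y]$. For $d<\bar y$ it is $C^1$, with $d$-derivative
$-\gamma\Psi<0$. Hence $d:\Theta\to[0,\bar y]$ is continuous, the served set is
relatively open, and $\xi$ is locally Lipschitz on it.

For served $\theta$, \eqref{eq:TT} implies that
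$s\mapsto P_s(l_\theta)=(1+\xi(s))\Psi(s,d(\theta))$ is minimal at $s=\theta$. Thus
\eqref{eq:ODE} holds almost everywhere on the served set, and then everywhere on it
by continuity of its right side. In particular \eqref{eq:prop} holds on each
component of that set, so $d$ cannot tend to $\bar y$ at the right end of a
component. The served set is therefore empty or an interval containing $\theta_H$.
By Lemma \ref{lem:ode}, $\xi=\xi_k$ with $k=d(\theta_H)$.

Clearly $\bar y\in\cK(\cL)$. Suppose that $k_n\in\cK(\cL)$ and $k_n\to k$. If $s$ is
served under $k$, then $\xi_{k_n}(s)\to\xi_k(s)$, and the truthful utilities
\eqref{eq:U} converge as well. Each inequality $B_\theta(l)-P_s(l)\le U(\theta)$
passes to the limit, so $\cK(\cL)$ is closed.

(2) This follows from (1) and the continuity of $H$.

(3) We use the standard single-crossing argument. The function
$g(y,\theta)=(1+\gamma(\theta)y)S(y;\theta)$ is nondecreasing in $\theta$, the
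deductible $d=d_k$ is nonincreasing, and
$B_\theta((y-j)_+)=\int_j^{\bar y}g(y,\theta)\dd y$. By \eqref{eq:ODE}, the premium
$P_s(l_s)$ has derivative $-g(d(s),s)d'(s)$. So, for served $s$,
\begin{equation}\label{eq:posted}
\frac{\mathrm d}{\mathrm ds}\big[B_\theta(l_s)-P_s(l_s)\big]
=d'(s)\big[g(d(s),s)-g(d(s),\theta)\big].
\end{equation}
This is nonnegative for $s<\theta$ and nonpositive for $s>\theta$, which settles served
$\theta$. If $\theta$ is excluded, his payoff from any served contract is at most
$\lim_{s\downarrow\theta_0}B_\theta(l_s)=0$.

(4) Fix $k<\bar y$ and $l=(y-j)_+$ with $j<\bar y$. On the served set,
\begin{equation}\label{eq:price}
\partial_s\log P_s(l)=\phi(s,j)-\phi(s,d(s)).
\end{equation}
The price falls while $d(s)\ge j$ and rises while $d(s)\le j$. If $j=d(u)$ for some
$u$, the cheapest report is $u$, and (3) applies. If $j<k$, the cheapest report is
$\theta_H$. For $y\in(j,k)$ we have
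$g(y,\theta)\le g(y,\theta_H)\le(1+\xi(\theta_H))S(y;\theta_H)$, so raising the
deductible to $k$ does not lower the payoff. In the remaining case all types are
served, $j>d(\theta_L)$, and the cheapest report is $\theta_L$. For $y>d(\theta_L)$ we
have $g(y,\theta)\ge(1+\xi(\theta_L))S(y;\theta_L)$, so lowering the deductible to
$d(\theta_L)$ does not lower the payoff. Both cases reduce to (3).
\end{proof}

The schedules of \citet[Theorem 4.3]{HL26} are among the finite-valued $\xi_k$.
Theorem \ref{thm:main} needs no bound on $\phi$, on $\partial_d\phi$ or on
$\theta_H-\theta_L$. Part (3) is truth-telling in the sense verified there, and part
(4) also lets the customer change his deductible after misreporting.

\begin{remark}
\citet{HL26} state the analogue of (3) without a condition on $\gamma$. Their proof
takes the deductible of contract $s$ to be $\xi(s)/\gamma(\theta)$, which is correct
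for constant $\gamma$. In general some condition is needed: by \eqref{eq:ODE} and
\eqref{eq:posted}, self-selection requires $(\phi+a)(\eta+a)\ge0$. Take exponential
losses with mean $\theta$, $\theta_H=1$, $\gamma(\theta)=\theta^{-4}$ and $\gamma_I=1$.
Then $\pi(1,\cdot)$ is maximal only at $d=2$, where $\phi=3$, $\eta=2$ and $a=-8/3$. By
\eqref{eq:short}, on short intervals the unconstrained maximizers of $H$ violate
self-selection.
\end{remark}

Part (1) also settles the case of two private characteristics.

\begin{corollary}\label{cor:two}
Suppose that $\bar y=\infty$ and that $\phi$ is strictly increasing in $d$. Let the
private type be $(\theta,\gamma)\in\Theta\times[\gamma_L,\gamma_H]$ with
$0<\gamma_L<\gamma_H$, and let a report $(s,\tilde\gamma)$ face the price
$(1+\xi(s,\tilde\gamma))\E_s[l]$. For every coverage class, the only truthful schedule
is $\xi\equiv\infty$.
\end{corollary}

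\begin{proof}
The payoff of a customer who reports $\theta$ correctly is strictly decreasing in the
loading. Hence a truthful $\xi$ does not depend on $\tilde\gamma$. By Theorem
\ref{thm:main}(1) it solves \eqref{eq:ODE} for both constants $\gamma_L$ and
$\gamma_H$. If anyone is served, there is a served $\theta$ with $\xi(\theta)>0$. Then
$\phi(\theta,\xi(\theta)/\gamma_L)=\phi(\theta,\xi(\theta)/\gamma_H)$, a contradiction.
\end{proof}

This impossibility concerns expected-value pricing with truthful reports. For
freely priced menus with two private characteristics, see \citet{OS14}.

\subsection{Verification of truth-telling}

We now examine $\cK(\cL)$ for larger classes. Let $\sigma=\partial_\theta\log f$ be
the score, so that $\eta=\E_\theta[\sigma\mid Y>d]$, and put
\[
Q(\theta,d)=(\phi-\eta)(\eta+a),\qquad I(\theta,d)=\Var_\theta(\sigma\mid Y>d).
\]
Thus $I$ is the Fisher information of a loss known to exceed $d$. It is finite and
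continuous under the next assumption.

\begin{assumption}\label{ass:2}
Every type has a neighbourhood $O$ in $\Theta$ such that
$\sup_{O}(\partial_\theta f)^2/\inf_{O}f$ is integrable over the support.
\end{assumption}

\begin{theorem}\label{thm:second}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold.

(1) Suppose that $\cL\supset\LM$, or that $\cL\supset\LN$ and $\sigma$ is
nondecreasing in $y$. If $k\in\cK(\cL)$, then every served $\theta<\theta_H$ satisfies
\begin{equation}\label{eq:SOC}
Q(\theta,d_k(\theta))\ge I(\theta,d_k(\theta)).
\end{equation}

(2) Let $K\subset[0,\bar y)$ be compact, with $Q(\theta_H,k)>I(\theta_H,k)$ for all
$k\in K$. If $\theta_L$ is close enough to $\theta_H$, then $K\subset\cK(\LA)$, and hence
$K\subset\cK(\cL)$ for every coverage class.
\end{theorem}

\begin{proof}
Let $\theta$ and $s=\theta+\varepsilon$ be served, and let $d=d(\theta)$. For
$l\in\LA$ put $h=l-l_\theta$, and let
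$R(y)=(1+\xi(s))f(y;s)/f(y;\theta)-(1+\xi(\theta))$. Completing the square gives
\begin{equation}\label{eq:identity}
B_\theta(l)-P_s(l)-U(\theta)
=-\big[P_s(l_\theta)-P_\theta(l_\theta)\big]
-\E_\theta\Big[\frac\gamma2h^2+\gamma(d-Y)_+h+Rh\Big].
\end{equation}
Let $C_0=(1+\xi)^2S/(2\gamma)$, evaluated at $(\theta,d)$. From \eqref{eq:phid},
\eqref{eq:ODE} and \eqref{eq:price}, as $\varepsilon\to0$,
\begin{equation}\label{eq:limits}
\frac{P_s(l_\theta)-P_\theta(l_\theta)}{\varepsilon^2}\to C_0(\phi-\eta)(\phi+a),
\qquad \frac{R}{\varepsilon}\to(1+\xi)(\sigma-\phi).
\end{equation}

(1) Take a bounded Lipschitz function $\psi$, nonincreasing in the second case, and let
\[
l(y)=\big(y-d+\varepsilon(1+\xi(\theta))\psi(y)/\gamma(\theta)\big)_+ .
\]
Since $d>0$, we have $l\in\cL$ for small $\varepsilon>0$. Here $h=O(\varepsilon)$
uniformly, and $h=0$ below $d-O(\varepsilon)$, so $\E_\theta[(d-Y)_+h]=o(\varepsilon^2)$.
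Divide \eqref{eq:identity} by $C_0\varepsilon^2$ and use \eqref{eq:TT}. Dominated
convergence gives
\[
-(\phi-\eta)(\phi+a)-\E_\theta[\psi^2+2(\sigma-\phi)\psi\mid Y>d]\le0 .
\]
The permitted $\psi$ approximate $\phi-\sigma$ in $L^2$, and
$\E_\theta[(\sigma-\phi)^2\mid Y>d]=I+(\phi-\eta)^2$. In the limit, $I-Q\le0$.

(2) Otherwise there are $k_n\to k$ in $K$ and types $\theta_n\ne s_n$, both tending to
$\theta_H$, with $W(\theta_n,s_n)>U(\theta_n)$ under $\xi_{k_n}$. By Lemma
\ref{lem:ode} these types are eventually served. Since $\partial_d\phi$ and the right
side of \eqref{eq:ODE} are continuous, \eqref{eq:limits} holds along this sequence,
with limits evaluated at $(\theta_H,k)$.

We have $h\ge0$ below $d$. So the integrand in \eqref{eq:identity} is always at least
$-R^2/(2\gamma)$, and it is nonnegative where $\gamma(d-y)\ge|R|$. Hence
\[
W(\theta,s)-U(\theta)\le-\big[P_s(l_\theta)-P_\theta(l_\theta)\big]
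+\frac1{2\gamma}\E_\theta\big[R^2;\ \gamma(d-Y)<|R|\big].
\]
By the mean value theorem, $R^2f/\varepsilon^2$ is bounded by a multiple of
$\sup_Of+\sup_O(\partial_\theta f)^2/\inf_Of$. Divided by $\varepsilon^2$, the right
side therefore tends to $C_0(I-Q)<0$, a contradiction.
\end{proof}

When the score is increasing, the deviation behind \eqref{eq:SOC} has a simple
meaning. The customer overstates his risk to obtain the lower loading of a higher
type. He then coinsures the large losses, which that report makes expensive. The
excess-of-loss restriction forbids this second step.

\section{Esscher families}\label{sec:4}

\subsection{Modelling}

\begin{assumption}\label{ass:3}
The risk aversion $\gamma$ is constant, and
$f(y;\theta)=e^{\tau(\theta)y}f_0(y)/M(\tau(\theta))$. Here $f_0$ is a positive density
on $(0,\infty)$, $\tau$ is $C^1$ with $\tau'>0$, and the moment generating function
$M$ of $f_0$ is finite on a neighbourhood of $\tau(\Theta)$.
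\end{assumption}

Exponential and gamma losses with unknown scale are examples. Assumptions
\ref{ass:1} and \ref{ass:2} hold, and $\sigma=\tau'(y-\mu)$. Put
$e_1=\E_\theta[Y-d\mid Y>d]$ and $m=\E_\theta[(Y-d)_+^2]/\Psi$. Then
$\eta=\tau'(d+e_1-\mu)$, $\phi=\tau'(d+m-\mu)$ and $I=(\tau')^2e_1(m-e_1)>0$. Hence
$\phi>\eta$, and
\begin{equation}\label{eq:QI}
Q-I=I\cdot\frac{d-\mu}{e_1}.
\end{equation}
Condition \eqref{eq:SOC} thus says that each deductible is at least the mean loss.

\subsection{Verification theorem}

Let $\LN\subset\cL\subset\LM$ and $\mu(\theta_H)\le k<\infty$. Fix a served report $s$
and a type $\theta\neq s$. From now on $d$ and $m$, when written without an argument,
refer to type $s$. Put
\[
c=1/\gamma,\qquad \rho=c+d,\qquad \delta=\tau(s)-\tau(\theta).
\]
By the mean value theorem, $f(y;s)/f(y;\theta)=e^{\delta(y-\bar\mu)}$ for some
$\bar\mu$ between $\mu(\theta)$ and $\mu(s)$. Note that $d\ge k\ge\bar\mu$. We have
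\begin{equation}\label{eq:N}
B_\theta(l)-P_s(l)=\gamma\,\E_\theta[Nl-\tfrac12l^2],\qquad
N(y)=c+y-\rho e^{\delta(y-\bar\mu)},
\end{equation}
and $N$ is strictly concave. By \eqref{eq:ODE},
\[
\partial_sP_s(l)=(1+\xi(s))\tau'(s)\Lambda(l),\qquad
\Lambda(l):=\E_s[(Y-d-m)\,l],\qquad \Lambda(l_s)=0 .
\]
We use an envelope argument \citep[cf.][]{MS02}. Maximize \eqref{eq:N} over a fixed
family of functions with $0\le l\le c+y$. The value is locally Lipschitz in served $s$.
Wherever it is differentiable, its derivative is $-\partial_sP_s(l^*)$ for any
maximizer $l^*$, and so has the sign of $-\Lambda(l^*)$.

The next lemma disposes of under-reporting and describes the best over-report. The
shape in part (2), coinsurance between a deductible and a limit, also arises in
\citet{GHW25}. Its proof is an ironing argument in the sense of \citet{M81}.

\begin{lemma}\label{lem:dev}
In the setting just described, the following hold.

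(1) If $s<\theta$, then $W(\theta,s)\le U(\theta)$.

(2) If $s>\theta$, then either $l^*=0$ is optimal, or there are $d\le y_0<y_*$ such that
$N$ is increasing on $[0,y_*]$, $N(y_0)=0$, $N(y_*)=\E_\theta[N\mid Y>y_*]$, and
$l^*(y)=N(y\wedge y_*)_+$ is optimal. In both cases
$W(\theta,s)=\frac\gamma2\E_\theta[(l^*)^2]$ and $l^*\le l_s$.
\end{lemma}

\begin{proof}
(1) Enlarge $\cL$ to all measurable $l$ with $0\le l\le c+y$. The maximizer is then
$N_+$. Since $\delta<0$, the function $N$ is increasing and concave with $N(d)\ge0$. So
$N(y)/(y-d)$ is nonincreasing on $(d,\infty)$. With $t=N(d+m)/m$, the difference
$N_+-tl_s$ is nonnegative below $d+m$ and nonpositive above. Hence $\Lambda(N_+)\le0$.
The enlarged value is therefore nondecreasing in served $s\le\theta$, and it equals
$U(\theta)$ at $s=\theta$.

(2) Now $\delta>0$, $N(d)\le0$ and $N(\infty)=-\infty$. Let $y_*$ be the smallest
$y\ge0$ with $N(y)\ge\E_\theta[N\mid Y>y]$, and let $n_*=\E_\theta[N\mid Y>y_*]$. The
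maximizer of $N$ on $[0,\infty)$ satisfies this inequality, so $y_*$ exists and $N$
increases on $[0,y_*]$. Also $N(y_*)\ge n_*$, with equality if $y_*>0$.

On $(y_*,\infty)$ the function $N-n_*$ has mean zero and changes sign once, from
positive to negative. Thus $\E_\theta[(N-n_*)l;\,Y>y_*]\le0$ for $l\in\LM$. Let
$\tilde N$ equal $N$ on $[0,y_*)$ and $n_*$ on $[y_*,\infty)$, and let $l^*=\tilde N_+$.
Then
\[
\E_\theta[Nl-\tfrac12l^2]\le\E_\theta[\tilde Nl-\tfrac12l^2]\le\tfrac12\E_\theta[(l^*)^2],
\]
with equality at $l=l^*$. If $n_*\le0$, then $l^*=0$.

Let $n_*>0$, and suppose that $y_*\le d$. Since $N(y_*)>0\ge N(d)$, concavity gives
$N\le0$ on $[d,\infty)$. For $y_1=\E_\theta[Y\mid Y>y_*]$, Jensen's inequality gives
$N(y_1)\ge n_*>0$, so $y_1<d$. But then
$n_*=c+y_1-\rho S(y_*;s)/S(y_*;\theta)\le y_1-d<0$, a contradiction. Hence $y_*>d$, and
$N$ has a zero $y_0\in[d,y_*)$. Since $N'<1$, we get $l^*\in\LN$ and $l^*\le l_s$.
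\end{proof}

The exponential case rests on two elementary inequalities.

\begin{lemma}\label{lem:ineq}
Let $0<\delta<3/5$, and put $A=2+\delta$, $\beta=\delta+\delta^2/2$,
$\kappa=\kappa(\delta)=2\delta^2/(5A)$ and $\nu=1/4-\kappa$. Suppose that $b\ge\beta$ and
$\delta(1+b)\le x<1$. Put
\[
X=\frac x\delta,\quad r=1+\delta-x,\quad V=\frac1{Ax}-\nu,\quad
J=\int_0^1u\,\big(x+(1-x)u\big)^{1/\delta-2}\dd u .
\]

(1) We have $V>0$ and $(1-x)^2(1-xJ)\le e^{-1/V}$.

(2) The following sum is positive:
\[
\Sigma=-\Big[(1+\delta)\kappa'+\frac{4\kappa}{\delta A}\Big]
+\Big[(3+b)\nu+X\big(\tfrac18-2\kappa^2\big)-1\Big]
+\frac b{Ar}+\frac{b(xV)^2}{\delta r}.
\]
\end{lemma}

\begin{proof}
(1) Let $h=x/(2-x)\in(0,1)$ and $\zeta=\delta/2-4\delta^2/5\in(0,5/64]$. Then
$\nu=(1+\zeta)/(2A)$ and $V=(1-\zeta h)/(2Ah)>0$. We have
\[
-2\log(1-x)=2\log\frac{1+h}{1-h}\ge4h+\tfrac43h^3 .
\]
If $\delta\le1/2$, then $x+(1-x)u\ge u^{1-x}$ gives $J\ge\delta/(1-x+2\delta x)$. Since
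$-\log(1-z)\ge2z/(2-z)$ on $[0,1)$,
\begin{equation}\label{eq:J}
-\log(1-xJ)\ge\frac{2\delta h}{1-(1-3\delta)h}\ge2h\big[\delta+\delta(1-3\delta)h\big].
\end{equation}
If $\delta>1/2$, then $J\ge1/2$, which is its value at $\delta=1/2$. Also $x\ge13/16$ and
$h>1/2$, so the last bracket decreases in $\delta\ge1/2$. The outer inequality in
\eqref{eq:J} therefore holds for all $\delta$. Adding the two bounds,
\[
-\log\big[(1-x)^2(1-xJ)\big]\ge2h\big(A+hC(h)\big),\qquad C(h)=\tfrac23h+\delta-3\delta^2 .
\]
The right side is at least $1/V$ exactly when $C(h)(1-\zeta h)\ge A\zeta$.

The product $C(h)(1-\zeta h)$ increases on $[0,1]$, because $C\le3/4$ and
$\zeta\le5/64$. Inserting $x\ge\delta+\delta^2+\delta^3/2$ in $h=\sum_{j\ge1}(x/2)^j$ gives
\[
h\ge h_0:=\tfrac12\delta+\tfrac34\delta^2+\tfrac78\delta^3+\tfrac{15}{16}\delta^4 .
\]
As $h_0\le3\delta/2$ and $\zeta\delta\le25/864$, we have $\zeta h_0<1/20$. It remains to
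note that
\[
\frac{\frac{19}{20}C(h_0)-A\zeta}{\delta}
=\frac4{15}-\frac{51}{40}\delta+\frac{65}{48}\delta^2+\frac{19}{32}\delta^3
\ge\frac4{15}-1.37\,\delta+1.82\,\delta^2>0 .
\]
The first inequality uses $\delta(\delta-2/5)^2\ge0$, and the last quadratic has
negative discriminant.

(2) Call the four terms $\Sigma_1,\dots,\Sigma_4$. Since
$8+5\delta+\delta^2\le(2-\delta/2)A^2$,
\[
\Sigma_1=-\frac{2\delta(8+5\delta+\delta^2)}{5A^2}\ge-\tfrac45\delta+\tfrac15\delta^2 .
\]
Next, $X\ge1+\beta$. From $\kappa\le\delta^2/5$ and $1+\beta\le1.78$ we get
$3+\beta+2\kappa(1+\beta)\le3+\delta+1.212\,\delta^2\le25A/16$. Hence
\[
\Sigma_2\ge-\tfrac18+\tfrac38\beta-\kappa\big(3+\beta+2\kappa(1+\beta)\big)
\ge-\tfrac18+\tfrac38\delta-\tfrac7{16}\delta^2 .
\]
Since $\beta=\delta A/2$ and $0<r\le1-\delta\beta$,
\[
\Sigma_3\ge\tfrac12\delta(1+\delta\beta)=\tfrac12\delta+\tfrac12\delta^3+\tfrac14\delta^4 .
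\]
Finally $xV=\nu r+q/(2A)$, where
$q=1-\frac32\delta+\frac3{10}\delta^2+\frac45\delta^3\le1-\delta$. Thus
$(xV)^2\ge2\nu rq/A$, and
\[
\Sigma_4\ge\nu q\ge\tfrac14q-\tfrac15\delta^2(1-\delta)
=\tfrac14-\tfrac38\delta-\tfrac18\delta^2+\tfrac25\delta^3 .
\]
Summing, and then comparing coefficients,
\[
\Sigma\ge0.125-0.3\,\delta-0.3625\,\delta^2+0.9\,\delta^3+0.25\,\delta^4
>(\delta-0.45)^2(0.59+1.125\,\delta+0.25\,\delta^2)\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:esscher}
Let Assumption \ref{ass:3} hold, and let $\LN\subset\cL\subset\LM$. For every type
interval and every $\gamma>0$, the following hold.

(1) $\cK(\cL)\subset[\mu(\theta_H),\infty]$.

(2) If $f_0$ is log-concave, then $[3\mu(\theta_H),\infty]\subset\cK(\cL)$.

(3) If the losses are exponential with mean $\theta$, then $\cK(\cL)=[\theta_H,\infty]$.
\end{theorem}

\begin{proof}
(1) Apply Theorem \ref{thm:second}(1) and \eqref{eq:QI}, and let $\theta\uparrow\theta_H$.

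(2) By Lemma \ref{lem:dev}(1), only served reports $s>\theta$ matter. It suffices to
prove $\Lambda(l^*)\ge0$ for these. Indeed, $W(\theta,\cdot)$ is then nonincreasing on
them. This settles served $\theta$. For excluded $\theta$, use
$W(\theta,s)\le\frac\gamma2\E_\theta[l_s^2]\to0$ as $s\downarrow\theta_0$.

Write $\mu=\mu(s)$, $v=y-d$, $w=v-m$ and $q=d-\bar\mu$. A log-concave law has a
nondecreasing hazard rate, so $\Psi(s,z)\le\mu S(z;s)$ for all $z\ge0$. Integrating
this inequality gives
\begin{equation}\label{eq:mom}
\E_s[(Y-z)_+^{j+1}]\le(j+1)\,\mu\,\E_s[(Y-z)_+^j],\qquad j=1,2,\dots
\end{equation}
In particular $m\le2\mu\le q$. Also $\rho\ge3\mu$.

The claim is clear if $l^*=0$ or $y_0\ge d+m$. Otherwise $v_0=y_0-d\in[0,m)$. Since
$N=v-\rho(e^{\delta(v+q)}-1)$ vanishes at $v_0$,
\[
\rho\delta\le\frac{v_0}{v_0+q}\le\frac m{m+q}\le\frac12 .
\]
Thus $\delta\mu\le1/6$, and $\alpha:=\delta(m+q)$ satisfies $2\delta m\le\alpha\le2/3$.
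So $1-e^{-\alpha}\ge\frac23\alpha\ge\frac43\delta m$, and
$t:=\rho(e^\alpha-1)/m\ge\frac43\delta\rho e^\alpha$. Now decompose
\[
N=(1-t)v+N_1(w),\qquad N_1(w)=tw-\rho e^\alpha(e^{\delta w}-1).
\]
The function $N_1$ is concave with $N_1(0)=0<N_1'(0)$, so $N_1<0$ for $w<0$.
Evaluating at $y_0$ shows that $t<1$. Consequently $l^\circ=N\mathbf 1_{\{y>y_0\}}$ is at
most $(1-t)l_s$ for $w<0$, and equals $(1-t)l_s+N_1$ for $w>0$. By \eqref{eq:mom},
\[
\E_s\big[w(e^{\delta w}-1);\,w>0\big]
\le\delta\,\E_s[w_+^2]\sum_{j\ge1}\frac{j+1}2(\delta\mu)^{j-1}
\le\frac{33}{25}\,\delta\,\E_s[w_+^2].
\]
Since $33/25<4/3$, it follows that $\Lambda(l^\circ)\ge\E_s[wN_1(w);\,w>0]\ge0$. Finally,
\[
\Lambda(l^*-l^\circ)=\E_\theta\big[we^{\delta(Y-\bar\mu)}\,(N(y_*)-N);\ Y>y_*\big]\ge0 .
\]
To see this, note that $N(y_*)-N$ has mean zero on $(y_*,\infty)$ and changes sign from
negative to positive. The weight $we^{\delta y}$ increases on $[d,\infty)$, because
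$\delta m<1$.

(3) Let $\theta_H\le k<\infty$. By Lemma \ref{lem:dev} we need only consider a served
report $s$ and a type $\theta_1<s$ with $l^*\ne0$. Measuring money in units of $s$
changes only the value of $\gamma$, so assume $s=1$. Then $d\ge1$. We keep the report
fixed and let the true type $\theta=1/(1+\delta)$ decrease from $1$ to
$\theta_1=1/(1+\delta_1)$.

\emph{Step 1: the value of the deviation.} Here
\[
N(y)=c+y-\theta\rho e^{\delta y},\qquad
\E_\theta[N\mid Y>y]=c+y+\theta-\rho e^{\delta y}.
\]
At $\delta=\delta_1$, Lemma \ref{lem:dev}(2) therefore gives $\delta\rho e^{\delta y_*}=1$,
so $x:=\delta\rho e^{\delta y_0}<1$. For $y\ge1$, $N(y)$ decreases in $\delta$. Hence
for each $\delta\in[0,\delta_1]$ there is a zero $y_0(\delta)\in[d,y_0(\delta_1)]$ of
$N$, and the corresponding $x$ is again below $1$. As $N'(y_0)=1-\theta x>0$ and $N$ is
concave, the implicit function theorem shows that $y_0(\delta)$ is $C^1$. Also $y_0(0)=d$.

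Put $X=(c+y_0)/\theta$ and $b=y_0/\theta-1$, so that $x=\delta X$. We have
$c+y_0=(c+d)\theta e^{\delta y_0}$, and $\theta e^{\delta y_0}\ge\theta e^\delta\ge1$. It
follows that $y_0\ge\theta e^\delta$. Thus
\[
X\ge1+b\ge e^\delta .
\]
In particular $\delta e^\delta<1$ and $\delta<3/5$. Lemma \ref{lem:ineq} applies for all
$\delta\in(0,\delta_1]$, and we use its notation.

At $\delta=\delta_1$, let $n=1+1/\delta>2$ and $v=(y-y_0)/\theta$. On $[y_0,y_*]$ we have
$l^*=\theta\ell(v)$, where $\ell(v)=v-(n-1)x(e^{v/n}-1)$, and $y_*$ corresponds to
$v_*=-n\log x$. Integration by parts gives $W(\theta,1)=\gamma\theta^2e^{-y_0/\theta}\omega$,
where
\[
\omega=\int_0^{v_*}\ell\ell'e^{-v}\dd v
=1-\frac{2n-1}{n-1}x+\frac{n-1}{n-2}x^2-\frac{x^n}{(n-1)(n-2)}
=(1-x)^2(1-xJ).
\]
On the other hand $U(\theta)=\gamma\theta^2e^{-d(\theta)/\theta}$. By Lemma
\ref{lem:ineq}(1), it suffices to prove that
\[
\Delta:=\frac{d(\theta)-y_0}{\theta}\ \le\ D:=\frac1V=\frac{Ax}{1-A\nu x}.
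\]

\emph{Step 2: comparison.} Both $\Delta$ and $D$ vanish at $\delta=0$, and $D$ is $C^1$
on $[0,\delta_1]$. Let a dot denote
$(1+\delta)\frac{\mathrm d}{\mathrm d\delta}=-\theta\frac{\mathrm d}{\mathrm d\theta}$.
Differentiating $N(y_0)=0$ gives
\[
\dot y_0=\theta Xb\Big(1+\frac xr\Big),\qquad
\frac{\dot x}x=2+\frac1\delta+b+\frac{bx}r .
\]
Equation \eqref{eq:ODE} reads $d'(\theta)=-(c+d(\theta))(\theta+d(\theta))/\theta^2$. So,
as long as $\theta$ is served,
\[
\dot\Delta=F(\Delta),\qquad F(z):=z^2+(3+b+X)z+2X-\frac{bXx}r .
\]
The coefficients of $F$ are continuous on $[0,\delta_1]$. For $\delta>0$ let $p=1/(Ax)$,
so that $V=p-\nu$. Then
\[
V^2\big(\dot D-F(D)\big)
=p\Big(\frac{\dot x}x+\frac{1+\delta}A\Big)-\dot\kappa-1-(3+b+X)V-2XV^2+\frac{bXx}rV^2 .
\]
Substitute $V=p-\nu$ in the fourth and fifth terms. Using
$2Xp=2/(\delta A)=1/\delta-1/A$, $1-4\nu=4\kappa$ and $\nu-2\nu^2=1/8-2\kappa^2$, the
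right side reduces to $\Sigma$. By Lemma \ref{lem:ineq}(2), $\dot D>F(D)$. The
comparison principle for ODEs gives $\Delta\le D$ while $\theta$ is served. This bound
prevents $d(\theta)$ from blowing up on $[\theta_1,1]$. Hence $\theta_1$ is served and
$W(\theta_1,1)\le U(\theta_1)$.
\end{proof}

\subsection{Solution of the optimal menu for exponential losses}

\begin{corollary}\label{cor:exp}
Let the losses be exponential with mean $\theta$, let $\gamma$ be constant, and let
$\LN\subset\cL\subset\LM$.

(1) The truthful schedules are exactly those given, for some $k\in[\theta_H,\infty]$, by
\[
\frac1{1+\xi_k(\theta)}=\Big(1+\gamma\theta-C_k\,\theta e^{1/(\gamma\theta)}\Big)_+,\qquad
C_k=\Big(1+\gamma\theta_H-\frac1{1+\gamma k}\Big)\frac{e^{-1/(\gamma\theta_H)}}{\theta_H}.
\]

(2) Each of them excludes all types $\theta\le\theta_H/\sqrt3$.

(3) If $\theta_H$ is in the support of $G$, the optimal $k^*$ are the maximizers of $H$ on
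$[\theta_H,(1+\gamma_I/\gamma)\theta_H]$, and $H(k^*)>0$.
\end{corollary}

\begin{proof}
(1) As in \citet[Section 5.2]{HL26}, the ODE can be integrated. The function
$u=1/(1+\xi)$ solves $u'=u/\theta+(1-u)/(\gamma\theta^2)$, whose solutions are
$1+\gamma\theta-C\theta e^{1/(\gamma\theta)}$. Such a solution is negative to the left of
a zero, because $(\gamma+1/\theta)e^{-1/(\gamma\theta)}$ is increasing. Now apply
Theorems \ref{thm:main}(1) and \ref{thm:esscher}(3).

(2) On the served set, $t=d(\theta)/\theta$ satisfies
$\theta t'=-t-(t+c/\theta)(1+t)\le-t(2+t)$. So $(1+2/t)/\theta^2$ is nondecreasing. Since
$t(\theta_H)\ge1$, every served type has $1/\theta^2<3/\theta_H^2$.

(3) The function $\pi(\theta,z)=\theta e^{-z/\theta}(\gamma z-\gamma_I\theta)$ is positive
and strictly decreasing for finite $z\ge(1+\gamma_I/\gamma)\theta$. Let
$k_1=(1+\gamma_I/\gamma)\theta_H$. The types served under $k_1$ have positive
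probability, and solutions of \eqref{eq:ODE} do not cross. Hence $H(k_1)>0$, and
$H(k)<H(k_1)$ for $k>k_1$.
\end{proof}

\citet[Remark 5.1]{HL26} find no admissible finite loading when the exponential types
are too dispersed, and interpret this as an absence of trade. Corollary \ref{cor:exp}
shows that an insurer who may exclude low risks still trades profitably.

\begin{remark}
Monotonicity of the indemnities cannot be dropped from Theorem
\ref{thm:esscher}(2)--(3). Take exponential losses, $\theta_H\le k<\infty$ and
$\theta_L<\theta_H/\max\{\sqrt3,1+\gamma k\}$. Type $\theta_L$ is excluded, yet $N(0)>0$
when he reports $\theta_H$. He gains by insuring small losses only, so $k\notin\cK(\LA)$.
\end{remark}

\section{Examples}\label{sec:5}

In these examples $\gamma=5$ and $\gamma_I=1$, as in the exponential illustration of
\citet{HL26}.

\begin{example}[Exponential losses]
\citet{HL26} consider $\Theta=[1,9]$ and $\Theta=[2,8]$. In both cases
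$\theta_H>\sqrt3\,\theta_L$. By Corollary \ref{cor:exp}(2), no schedule that serves all
types is truthful once no-sabotage indemnities are available. On $[1,9]$ the widest
truthful menu has $k=9$, and its cutoff is $\theta_0\approx5.22$.
\end{example}

\begin{example}[Gamma losses]
Let $Y$ be gamma with shape $2$ and scale $\theta$. Then $\mu=2\theta$ and
$\pi(\theta,t\theta)=\theta^2e^{-t}(5t^2+9t-3)$. This increases up to
$t=(1+\sqrt{241})/10<2$ and decreases afterwards. Let $\theta_L\uparrow\theta_H$. By
Theorem \ref{thm:main}(4) and \eqref{eq:short}, the optimal value for $\LX$ tends to the
full-information value, about $4.89\,\theta_H^2$. For $\cL\supset\LN$, Theorem
\ref{thm:second} and \eqref{eq:QI} show that $k\ge2\theta_H$ is necessary, and that each
$k>2\theta_H$ is eventually truthful. The optimal value then tends to
$35e^{-2}\theta_H^2\approx4.74\,\theta_H^2$. So the cost of private information does not
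vanish as the type interval shrinks.
\end{example}

\begin{example}[Pareto losses]
Let $S(y;\theta)=(y_m/y)^{1/\theta}$ for $y\ge y_m$, with $0<\theta_L<\theta_H<1/2$.
Assumptions \ref{ass:1} and \ref{ass:2} hold, and the score is increasing. For $d\ge y_m$,
\[
\eta=\frac{\log(d/y_m)}{\theta^2},\qquad \phi-\eta=\frac1{\theta(1-\theta)},\qquad
I=\frac1{\theta^2}.
\]
For $d<y_m$ we have $\eta=0<\phi$ and $Q=0<I$. Every $\xi_k$ is therefore truthful for
$\LX$, although $\phi$ is unbounded. For $\cL\supset\LN$, truth-telling requires
$k\ge y_me^{\theta_H(1-\theta_H)}$, and any larger $k$ is truthful on sufficiently short
intervals.
\end{example}

\section{Conclusion}\label{sec:6}

Under Assumption \ref{ass:1}, and with exclusion allowed, the menu problem of
\citet{HL26} reduces to the choice of one deductible from a compact set. This holds for
every coverage class and every type interval. The excess-of-loss restriction matters:
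without it, customers can combine an overstated risk with coinsurance, and the
deductibles must satisfy the additional condition \eqref{eq:SOC}. For exponential
losses with constant risk aversion and nondecreasing or no-sabotage indemnities, this
condition is also sufficient, and the truthful menus are explicit.

Two questions remain open. The first is the exact truthful set for other log-concave
Esscher families, where we have only shown that it lies between
$[3\mu(\theta_H),\infty]$ and $[\mu(\theta_H),\infty]$. The second is whether
\eqref{eq:SOC} is sufficient for Pareto losses on long type intervals.

\end{document}
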